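# How big must the "big convexification" be?

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper determines how much of the "big convexification" used in Simons's paper [9] is really needed. Throughout, $E$ is a nonzero real Banach space, and every multifunction $S\colon E\to 2^{E^*}$ has nonempty graph $G(S)$. The big convexification consists of the finitely supported probability measures on $G(S)$, and the convex function $\chi_S$ of [3] and [9] is a supremum over all of these measures. If only measures with at most $k$ atoms are admitted, we obtain a smaller function $\chi_S^k$ (see Definition 1), and hence a chain of convex sets
$$\operatorname{dom}\chi_S^1\supset\operatorname{dom}\chi_S^2\supset\cdots\supset\operatorname{dom}\chi_S. \tag{0.1}$$

The function $\chi_S^1$ is studied alongside $\chi_S$ in [8], under the name $\psi_S$. As far as we know, the question whether the two ends of (0.1) can differ for maximal monotone $S$ goes back to [8], and has no published answer. The earlier results all point towards equality. If $E$ is reflexive and $S$ is maximal monotone, then all the sets in (0.1) have the same interior and the same closure (see [8]). The last of them is the projection on $E$ of the domain of the Fitzpatrick function (see [5] and [10]), and Borwein and Yao identified its closure for maximal monotone $S$ on any Banach space in [1]. Finally, for subdifferentials, and for maximal monotone multifunctions on reflexive spaces, the "regularity" formula of Verona and Verona, [11], gives
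$$\operatorname{dist}(0,S0)=0\vee\sup\big\{\langle -s,s^*\rangle/\|s\|\colon\ (s,s^*)\in G(S),\ s\ne0\big\}.$$
This says that single atoms do suffice at the origin if the constant $1$ is deleted from the denominator in the definition of $\chi_S$.

With that constant present, the situation is quite different. In Theorem 3, we give an explicit maximal monotone multifunction on the Euclidean plane with $\chi_S^1(0)\le1$ and $\chi_S^2(0)=\infty$.

Our main result, Theorem 7, shows that this is far from an isolated example. For separable $E$ of dimension at least 2, it says the following. *Let $h_1\le h_2\le\cdots$ be convex lower semicontinuous functions on a closed hyperplane $Y\ni0$, with $h_1\ge\varepsilon(1+\|\cdot\|^2)$ for some $\varepsilon>0$, and with $h_k=h_n$ for $k\ge n$ if $\dim E=n<\infty$. Then there is a subdifferential $S$ such that, on $Y$, $\chi_S^k=h_k$ for all $k\ge2$, and $\chi_S^1$ has the same domain as $h_1$.* The proof combines two constructions, which we call the "gluing lemma" and the "cone lemma".

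Together with the upper bound in Theorem 4, this gives the exact number of atoms. *If $\dim E=n<\infty$, then $n$ atoms determine $\operatorname{dom}\chi_S$ for every monotone $S$, and no smaller number does, even for subdifferentials.* More precisely, we prove in Theorem 10 that if the closure of the domain is a prescribed closed convex set $C$ that is not affine, then the number needed is one more than the dimension of the lineality space of $C$. We show in Corollary 9 that any decreasing chain of $n$ convex $F_\sigma$ subsets of a hyperplane occurs as the trace of (0.1). In Corollary 8, we deduce that *in every infinite-dimensional Banach space, every nondecreasing sequence in $(0,\infty]$ is the sequence $(\chi_S^k(0))_{k\ge1}$ for some subdifferential $S$.* Unlike the recent counterexamples to the sum theorem in [12] and [2], none of these examples depends on a failure of reflexivity.

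In Theorem 12, we solve the corresponding quantitative problem at the origin. Suppose that $\chi_S^1(0)\le1$ and $\operatorname{dist}(0,S0)\le M$, where $1<M<\infty$. For monotone $S$, the proof of [9, Lemma 22] gives $\chi_S(0)\le M$, and Theorem 3 shows that this cannot be improved at all for maximal monotone $S$ on the plane. For subdifferentials, there is an exponential gain: *in every Banach space of dimension at least 2, the best bound for $\chi_S(0)$ is the solution $\beta>1$ of*
$$1+(\beta-1)\exp\beta=M.$$

In the last section, we consider the "$\gamma$–condition" of [9], which is also formulated using the big convexification. Here the answer goes the other way: for maximal monotone multifunctions on a reflexive space, point masses suffice, with the same constant.

## The functions $\chi_S^k$

We use the notation of [9]. Thus $D(S):=\{s\colon Sx\ne\emptyset\text{ for }x=s\}$ is the domain of $S$, and $\mathcal{CO}(S)$ is the set of measures $\mu=\sum_i\lambda_i\delta_{(s_i,s_i^*)}$, where the sum is finite, $(s_i,s_i^*)\in G(S)$, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. The linear maps $p$, $q$ and $r$ are given by
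$$p(\mu):=\textstyle\sum_i\lambda_is_i,\qquad q(\mu):=\sum_i\lambda_is_i^*,\qquad r(\mu):=\sum_i\lambda_i\langle s_i,s_i^*\rangle.$$
We refer to [6] and [7] for the standard calculus of subdifferentials.

**Definition 1.** For $k\ge1$ and $x\in E$, let
$$\chi_S^k(x):=\sup_\mu\frac{\langle x,q(\mu)\rangle-r(\mu)}{1+\|p(\mu)\|}=\sup_\mu\frac{\sum_i\lambda_i\langle x-s_i,s_i^*\rangle}{1+\|\sum_i\lambda_is_i\|},$$
where $\mu$ runs over the elements of $\mathcal{CO}(S)$ with at most $k$ atoms. Then $\chi_S=\sup_k\chi_S^k$.

All these functions are convex and lower semicontinuous. Multiplying $S$ by a positive constant multiplies them by the same constant. Translating $S$ in $E$ translates their domains, since it changes the denominators only by factors bounded above and away from zero. The next lemma is contained in [9, Lemma 22] and its proof.

**Lemma 2.** *If $S$ is monotone then $\operatorname{co}D(S)\subset\operatorname{dom}\chi_S$ and $\chi_S(0)\le\operatorname{dist}(0,S0)$.*

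We start with an example that can be checked by hand. The distance to the empty set is $\infty$.

**Theorem 3.** *Let $E$ be the Euclidean plane and $M\in(0,\infty]$. Then there is a maximal monotone $S$ such that*
$$\chi_S^1(0)\le1\qquad\text{and}\qquad\chi_S^2(0)=\chi_S(0)=\operatorname{dist}(0,S0)=M.$$

**Proof.** For $s=(y,t)$ with $t>0$, put
$$Ts:=\big(y,\ -y^2/t-P\big),\qquad\text{where }P:=\min\{M,\ (1+|y|)/t\}.$$
Then
$$\langle -s,Ts\rangle=\min\{Mt,\ 1+|y|\}. \tag{3.1}$$
Write $\sigma:=y/t$ and $u:=1/t$, so that $P=\min\{M,u+|\sigma|\}$. Let $\Delta$ denote the difference between the values at two points $(y,t)$ and $(y',t')$. Then $\Delta P=\lambda(\Delta u+\Delta|\sigma|)$ for some $\lambda\in[0,1]$, and direct expansion gives
$$\langle\Delta s,\Delta T\rangle=tt'\big[(\Delta\sigma)^2+\Delta u\,\Delta P\big]\ge tt'\big[(\Delta\sigma)^2-\tfrac\lambda4(\Delta|\sigma|)^2\big]\ge0.$$
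So $T$ is monotone. If $M<\infty$, we adjoin to its graph the pair $\big((0,0),(0,-M)\big)$. By (3.1), this preserves monotonicity. In either case, let $S$ be a maximal monotone extension.

Let $(z,z^*)\in G(S)$ and $z=(y,t)$. If $t>0$, we test monotonicity at $z+\delta w$ for arbitrary $w$ and let $\delta\downarrow0$. Since $T$ is continuous, $z^*=Tz$. If $t<0$, then $\langle s-z,Ts-z^*\rangle\to-\infty$ for $s=(1,\tau)$ and $\tau\downarrow0$, which is impossible. If $t=0$, the same expression for $s=(y,\tau)$ is at most $-y^2+O(\tau)$, so $y=0$.

Thus $S$ differs from $T$ at most at the origin, and (3.1) gives $\chi_S^1(0)\le1$. On the other hand, two equal masses over the points $(\pm R,t)$ give
$$\chi_S^2(0)\ge\frac{\min\{Mt,\ 1+R\}}{1+t}.$$
Letting $R\to\infty$ and then $t\to\infty$, we obtain $\chi_S^2(0)\ge M$. Since $\operatorname{dist}(0,S0)\le M$, the result follows from Lemma 2. ∎

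## An upper bound for the number of atoms

The *lineality space* of a nonempty closed convex set $C$ is the largest subspace $L$ such that $C+L=C$. The following is an argument of Carathéodory type.

**Theorem 4.** *Let $\dim E=n<\infty$.*

*(a) If the lineality space $L$ of $C:=\overline{\operatorname{co}}\,D(S)$ has dimension $d$, then $\operatorname{dom}\chi_S^{d+1}=\operatorname{dom}\chi_S$.*

*(b) If $S$ is monotone, then $\operatorname{dom}\chi_S^n=\operatorname{dom}\chi_S$.*

**Proof.** (a) Let $P$ be a linear projection onto $L$. The set $C':=(I-P)C=C\cap\ker P$ is closed and convex and contains no line. So the closed convex cone generated by $C'\times\{1\}$ contains no line, and some linear functional dominates the norm on this cone. Consequently, there is an affine function $a$ on $E$ such that
$$s\in C\quad\Longrightarrow\quad\|s-Ps\|\le a(s). \tag{4.1}$$

Suppose that $0\vee\chi_S^{d+1}(x)\le\beta<\infty$, and write
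$$\Lambda(\nu):=\langle x,q(\nu)\rangle-r(\nu)-\beta a(p(\nu)).$$
Let $\mu\in\mathcal{CO}(S)$. The probability measures $\nu$ carried by the support of $\mu$ and satisfying $Pp(\nu)=Pp(\mu)$ form a polytope, defined by nonnegativity and $d+1$ linear equations. The affine function $\Lambda$ attains its maximum over this polytope at a vertex $\nu$, which has at most $d+1$ atoms. From (4.1),
$$\Lambda(\mu)\le\Lambda(\nu)\le\beta\big(1+\|p(\nu)\|-a(p(\nu))\big)\le\beta\big(1+\|Pp(\mu)\|\big).$$
Hence $\langle x,q(\mu)\rangle-r(\mu)$ is at most a fixed multiple of $1+\|p(\mu)\|$, and so $x\in\operatorname{dom}\chi_S$.

(b) If $d<n$, this follows from (a). If $d=n$, then the convex set $\operatorname{co}D(S)$ is dense in $E$, hence equal to $E$, and we apply Lemma 2. ∎

## The first construction: the gluing lemma

From here until Corollary 9, $\dim E\ge2$, $Y$ is a closed subspace of codimension one, and $e\in E\setminus Y$. We write $(y,t)$ for $y+te$, and put
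$$H:=\{(y,t)\colon\ y\in Y,\ t>0\}.$$

The idea is that adding a multiple of $\log(1/t)$ with coefficient in $[0,1]$ to a convex function changes $\langle x-s,s^*\rangle$ by at most $1$ when $x\in Y$. Nevertheless, a small increase in this coefficient lets one function overtake another near $Y$. We can therefore combine infinitely many unrelated pieces into one convex function. We fix
$$\theta_m:=1-2^{-m}\quad\text{and}\quad\varepsilon_m:=2^{-m-2},\qquad\text{so that}\quad\theta_m+\varepsilon_m<\theta_{m+1}<1.$$
As usual, $\log^+c:=\log(c\vee1)$.

**Lemma 5.** *For $m\ge1$, let $v_m,z_m\in Y$ and let $a_m$ be a continuous affine function on $Y$. Write $d_m(y):=\operatorname{dist}(y,[0,\infty)v_m)$, and suppose that*
$$c_m:=a_m(z_m)-d_m(z_m)\ge0.$$
*Then there is a convex lower semicontinuous $f\colon E\to\mathbb R\cup\{\infty\}$ with $\operatorname{dom}f=H$, continuous on $H$, with the following properties.*

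*(a) For each $m$, there exist $t_m\in(0,1/m]$ and $\zeta_m^*\in\partial f(\zeta_m)$, where $\zeta_m:=(z_m,t_m)$, such that*
$$x\in Y\quad\Longrightarrow\quad\langle x-\zeta_m,\zeta_m^*\rangle=\theta_m+a_m(x)-d_m(z_m). \tag{5.1}$$

*(b) If $x\in Y$, $s=(y,t)\in H$ and $s^*\in\partial f(s)$, then there exists $m$ such that either*
$$\langle x-s,s^*\rangle\le1+\|x\|-d_m(y) \tag{5.2}$$
*or*
$$\langle x-s,s^*\rangle\le1+a_m(x)-d_m(y)\quad\text{and}\quad a_m(y)\ge\varepsilon_m\log^+c_m. \tag{5.3}$$

**Proof.** For $b_m\in\mathbb R$ and $t_m\in(0,1/m]$ still to be chosen, define continuous convex functions on $H$ by
$$\begin{aligned}
A_m(y,t)&:=\theta_m\log(1/t)-b_m+a_m(y)-c_mt/t_m,\\
B_m(y,t)&:=\theta_m\log(1/t)-b_m+d_m(y)+\varepsilon_m\log^+(t_m/t),
\end{aligned}$$
and $f_m:=A_m\vee B_m$. Whatever the value of $t_m$,
$$f_m(y,t)\le(\theta_m+\varepsilon_m)\log^+(1/t)-b_m+\big(\|y\|\vee a_m(y)\big) \tag{5.4}$$
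and
$$A_m(\zeta_m)=B_m(\zeta_m)=\theta_m\log(1/t_m)-b_m+d_m(z_m). \tag{5.5}$$

Let $b_1:=0$ and $t_1:=1$, so that $f_1(y,t)\ge\frac12\log(1/t)$. Suppose that $m\ge2$ and that the choices have been made for all smaller indices. Put
$$W_m:=\{(y,t)\colon\ \|y\|\le m,\ 1/m\le t\le m\}\cup\{\zeta_1,\dots,\zeta_{m-1}\}.$$
First choose $b_m$ so large that the right side of (5.4) is less than $f_1$ on $W_m$. For $j<m$ we have $\theta_j+\varepsilon_j<\theta_m$. So, using (5.4) for $f_j$ and (5.5) for $f_m$, we can then choose $t_m$ so small that $f_m(\zeta_m)>f_j(\zeta_m)$ for all $j<m$.

Let $f:=\sup_mf_m$ on $H$, and $f:=\infty$ elsewhere. Each point of $H$ has a neighborhood that lies in $W_m$ for all large $m$. Thus $f$ is locally the maximum of finitely many of the functions $A_m$ and $B_m$, and so it is finite and continuous on $H$. It is convex, and it is lower semicontinuous on $E$ because $f(y,t)\ge\frac12\log(1/t)$ on $H$.

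Let $x\in Y$ and $s=(y,t)\in H$. The one-sided derivatives in the direction $x-s=(x-y,-t)$ satisfy
$$A_m'(s;x-s)=\theta_m+a_m(x)-a_m(y)+c_mt/t_m \tag{5.6}$$
and
$$B_m'(s;x-s)\le\theta_m+\varepsilon_m+d_m(x)-d_m(y)\le1+\|x\|-d_m(y). \tag{5.7}$$

(a) If $j>m$ then $\zeta_m\in W_j$, so $f_j(\zeta_m)<f_1(\zeta_m)\le f_m(\zeta_m)$. Therefore $f(\zeta_m)=A_m(\zeta_m)$. Since $A_m\le f$, the derivative $\zeta_m^*$ of $A_m$ at $\zeta_m$ belongs to $\partial f(\zeta_m)$. Now (5.1) follows from (5.6).

(b) We have $\langle x-s,s^*\rangle\le f'(s;x-s)$. This derivative is that of one of the functions $A_m$ or $B_m$ that agree with $f$ at $s$. If the function is $B_m$, then (5.7) gives (5.2). If it is $A_m$, put $u:=t/t_m$. The inequality $A_m(s)\ge B_m(s)$ reads
$$a_m(y)-c_mu\ge d_m(y)+\varepsilon_m\log^+(1/u).$$
Together with (5.6), this gives the first part of (5.3). It also gives the second part, because $\log^+c_m\le c_mu+\log^+(1/u)$ and $\varepsilon_m\le1$. ∎

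## The second construction: the cone lemma

The terms $-d_m(y)$ in Lemma 5 penalize atoms that lie far from certain rays. We now arrange these rays so that a given one can be cancelled by $k-1$ others, but not even approximately by $k-2$ others. By a *cone* we mean a nonempty set $K$, not necessarily convex, with $[0,\infty)K=K$. We write $K_j$ for the sum of $j$ copies of $K$, and $K_0:=\{0\}$. These sets increase with $j$.

**Lemma 6.** *Let $I$ be a nonempty countable set. For $\alpha\in I$, let $y_\alpha^*\in Y^*\setminus\{0\}$ and let $k_\alpha$ be an integer with $2\le k_\alpha\le\dim Y+1$. Then there exist a cone $K\subset Y$, unit vectors $u_\alpha\in K$ and numbers $\kappa_\alpha\in(0,1]$ such that*
$$\langle u_\alpha,y_\alpha^*\rangle>0,\qquad -u_\alpha\in K_{k_\alpha-1} \tag{6.1}$$
*and*
$$\rho\ge0\ \text{ and }\ w\in K_{k_\alpha-2}\quad\Longrightarrow\quad\|\rho u_\alpha+w\|\ge\kappa_\alpha\rho. \tag{6.2}$$

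**Proof.** A *block of size $k$* will mean a labelled family of $k$ vectors, consisting of $k-1$ *free members* and a *leader*, which is minus the sum of the free members. The cone $K$ will be the union of the rays through the members of certain blocks, and $u_\alpha$ will be the normalized leader of a block of size $k_\alpha$. The second part of (6.1) is then automatic.

Suppose first that $\dim Y=d<\infty$, and let $e_1,\dots,e_d$ be a basis of $Y$. For small $\delta>0$, each nonzero functional is positive throughout one of the $2d$ open balls of radius $\delta$ centered at $\pm e_j$. For each such ball and each $k\in\{2,\dots,d+1\}$, we take one block of size $k$ whose leader lies in that ball. The admissible choices of all the free members form a nonempty open subset of a finite power of $Y$.

Fix a block of size $k$ with leader $u$. Fix also a family $F$ of at most $k-2$ members, taken from any of the blocks, that does not include this leader. Some free member of the fixed block is not in $F$. Varying that member alone translates $u$ and leaves $F$ unchanged. Since $\operatorname{span}F$ is a proper subspace of $Y$, Fubini's theorem shows that $u\in\operatorname{span}F$ only for a null set of choices. We make a choice outside all of these finitely many null sets.

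Any $w\in K_{k-2}$ lies in $\theta u+\operatorname{span}F$ for some $\theta\ge0$ and some such $F$. Hence $\|\rho u+w\|\ge\rho\operatorname{dist}(u,\operatorname{span}F)$, which gives (6.2). For each $\alpha$, it remains only to select a block of size $k_\alpha$ on whose leader $y_\alpha^*$ is positive.

Suppose now that $\dim Y=\infty$. We take one block of size $k_\alpha$ for each $\alpha$. Label all the free members $w_1,w_2,\dots$, with $w_l$ belonging to the block $\alpha(l)$. We choose them inductively, along with functionals $w_l^*$, so that
$$\langle w_j,w_l^*\rangle=\delta_{jl},\qquad\langle w_l,y_{\alpha(l)}^*\rangle=-1,\qquad w_l^*\notin\operatorname{span}\big(\{y_\alpha^*\}_{\alpha\in I}\cup\{w_j^*\}_{j<l}\big).$$
At step $l$, the last condition for the earlier indices shows that $y_{\alpha(l)}^*\notin\operatorname{span}\{w_j^*\}_{j<l}$. So there exists $w_l\in\bigcap_{j<l}\ker w_j^*$ with $\langle w_l,y_{\alpha(l)}^*\rangle=-1$. The vectors $w_1,\dots,w_l$ are linearly independent. Thus the functionals that take the values $\delta_{jl}$ on them form a translate of an infinite-dimensional Banach space. Such a set is not contained in a subspace of countable algebraic dimension, and so $w_l^*$ can be chosen as required.

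The leader $u$ of the block $\alpha$ satisfies $\langle u,y_\alpha^*\rangle=k_\alpha-1>0$. Any $w\in K_{k_\alpha-2}$ is a nonnegative combination of at most $k_\alpha-2$ members, so this combination omits some free member $w_l$ of the block $\alpha$. The functional $w_l^*$ takes the value $-1$ at $u$ and vanishes on all members other than $u$ and $w_l$. Hence $\|\rho u+w\|\,\|w_l^*\|\ge\rho$. There are only finitely many possibilities for $l$, and (6.2) follows. ∎

## Prescribing the functions $\chi_S^k$

We are now ready for the main result. The functions $h_k$ in it are allowed to be identically $\infty$. If $E$ is separable, we can take $Z=Y$.

**Theorem 7.** *Let $n:=\dim E\in\{2,3,\dots,\infty\}$, and let $Z$ be a nonempty separable subset of $Y$. Let $h_1\le h_2\le\cdots$ be convex lower semicontinuous functions from $Y$ into $\mathbb R\cup\{\infty\}$, with $h_1\ge\varepsilon(1+\|\cdot\|^2)$ for some $\varepsilon>0$. If $n<\infty$, suppose that $h_k=h_n$ for all $k\ge n$. Then there is a proper convex lower semicontinuous function $f$ on $E$ such that $S:=\partial f$ has domain $H$, and*
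$$\chi_S^k\le h_k\ \text{ on }Y\qquad(k\ge1), \tag{7.1}$$
$$\chi_S^k=h_k\ \text{ on }Z\qquad(k\ge2), \tag{7.2}$$
$$\chi_S^1\ge h_1/(1+\|\cdot\|)^2\ \text{ on }Z, \tag{7.3}$$
$$H\subset\operatorname{dom}\chi_S\subset\operatorname{dom}\chi_S^1\subset H\cup Y. \tag{7.4}$$
*Moreover, (7.2) remains true if only atoms lying over $Y+(0,1]e$ are admitted in Definition 1.*

**Proof.** By scaling, we may suppose that $\varepsilon=2$. Then $h_1(x)>1+\|x\|$ for all $x\in Y$. Let $\pi\ge1$ be the norm of the projection $(y,t)\mapsto y$.

*(Choice of affine functions.)* For each integer $k$ with $1\le k\le n$, the function $h_k-1$ is the supremum of its continuous affine minorants. The nonconstant ones suffice, since we can take convex combinations of a constant minorant with a linear functional of norm one. The sets $\{(x,\lambda)\colon\lambda<a(x)\}$ corresponding to these minorants $a$ give an open cover of the separable metric space $\{(x,\lambda)\in Z\times\mathbb R\colon\lambda<h_k(x)-1\}$. So there is a countable family $\mathcal A_k$ of nonconstant continuous affine minorants of $h_k-1$ whose supremum equals $h_k-1$ on $Z$.

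Let $I$ be the set of pairs $\alpha=(k,a)$, where $k$ is an integer, $2\le k\le n$ and $a\in\mathcal A_k$. Apply the cone lemma, Lemma 6, with $k_\alpha:=k$ and $y_\alpha^*$ the linear part of $a$. Write
$$-u_\alpha=w_{\alpha,1}+\cdots+w_{\alpha,k_\alpha-1},\qquad w_{\alpha,i}\in K.$$
Since $h_1$ grows at least quadratically, there exists $N_\alpha>0$ such that $1+a\le h_1+N_\alpha$ on $Y$. Put
$$L_\alpha:=2\pi k_\alpha N_\alpha/\kappa_\alpha.$$

*(Construction of $f$.)* Let $Z_0$ be a countable dense subset of $Z$. We use triples $(v_m,a_m,z_m)$ of three kinds:

(i) $(w_{\alpha,i},\,0,\,jw_{\alpha,i})$, where $\alpha\in I$, $1\le i<k_\alpha$ and $j$ is a positive integer;

(ii) $(0,\,a,\,z)$, where $a\in\mathcal A_1$, $z\in Z_0$ and $a(z)\ge\|z\|$;

(iii) $(u_\alpha,\,a,\,R_mu_\alpha)$, where $\alpha=(k,a)\in I$.

First list the countably many labels $(\alpha,i,j)$, $(a,z)$ and $\alpha$ in a sequence in which each occurs infinitely often. Then, at each place $m$ of kind (iii), choose $R_m>0$ so large that $c_m=a(R_mu_\alpha)\ge0$ and
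$$a(y)\ge\varepsilon_m\log^+c_m\quad\Longrightarrow\quad\|y\|\ge L_\alpha. \tag{7.5}$$
This is possible because $a$ is bounded on bounded sets and, by (6.1), $a(Ru_\alpha)\to\infty$ as $R\to\infty$. In all three cases, $v_m\in K$ and $c_m\ge0$. Let $f$ be given by the gluing lemma, Lemma 5. Since $f$ is continuous on its open domain $H$, we have $D(S)=H$.

*(Proof of (7.1).)* Let $x\in Y$, $h_k(x)<\infty$ and $\mu=\sum_{i=1}^k\lambda_i\delta_{(s_i,s_i^*)}\in\mathcal{CO}(S)$. Let $y_i$ be the $Y$–component of $s_i$. For each $i$, Lemma 5(b) supplies an index $m(i)$. Let $\tilde y_i\in K$ be a point of the ray $[0,\infty)v_{m(i)}$ nearest to $y_i$, and put
$$D:=\textstyle\sum_i\lambda_i\|y_i-\tilde y_i\|.$$

Call $i$ *exceptional* if (5.3) holds for $i$, and the place $m(i)$ is of kind (iii) with a label $\alpha$ such that $k_\alpha>k$. If $i$ is not exceptional, then either (5.2) holds, or (5.3) holds and $1+a_{m(i)}\le h_k$. In both cases,
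$$\langle x-s_i,s_i^*\rangle\le h_k(x)-\|y_i-\tilde y_i\|. \tag{7.6}$$
If $i$ is exceptional, with label $\alpha$, then (5.3) and (7.5) give
$$\langle x-s_i,s_i^*\rangle\le h_k(x)-\|y_i-\tilde y_i\|+N_\alpha\qquad\text{and}\qquad\|y_i\|\ge L_\alpha. \tag{7.7}$$
In this case, $\tilde y_i$ is a nonnegative multiple of $u_\alpha$, and $\sum_{j\ne i}\lambda_j\tilde y_j\in K_{k-1}\subset K_{k_\alpha-2}$. From (6.2),
$$\kappa_\alpha\lambda_i\|\tilde y_i\|\le\big\|\textstyle\sum_j\lambda_j\tilde y_j\big\|\le\pi\|p(\mu)\|+D.$$
Consequently,
$$\kappa_\alpha\lambda_iL_\alpha\le\kappa_\alpha\lambda_i\|y_i\|\le\pi\|p(\mu)\|+2D\le2\pi\big(\|p(\mu)\|+D\big).$$
From the definition of $L_\alpha$,
$$\lambda_iN_\alpha\le\big(\|p(\mu)\|+D\big)/k. \tag{7.8}$$
There are at most $k$ exceptional indices. Thus (7.6)–(7.8) give
$$\textstyle\sum_i\lambda_i\langle x-s_i,s_i^*\rangle\le h_k(x)-D+\big(\|p(\mu)\|+D\big)\le h_k(x)\big(1+\|p(\mu)\|\big),$$
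which proves (7.1).

*(Proof of (7.2).)* Let $x\in Z$ and $2\le k\le n$. Let $\alpha=(k,a)\in I$, with $a(x)\ge0$. Take a place $m$ with label $\alpha$ and a positive integer $j$. For $1\le i<k$, take a place $m_i\ge m$ with label $(\alpha,i,j)$. Let $\mu$ give the mass
$$\lambda:=\frac{j}{j+(k-1)R_m}$$
to $(\zeta_m,\zeta_m^*)$, and the mass $\lambda R_m/j$ to each $(\zeta_{m_i},\zeta_{m_i}^*)$. All these atoms lie over $Y+(0,1]e$. The $Y$–component of $p(\mu)$ is $\lambda R_m(u_\alpha+\sum_iw_{\alpha,i})=0$, so $\|p(\mu)\|\le\|e\|/m$. From (5.1),
$$\chi_S^k(x)\ge\frac{\lambda(\theta_m+a(x))}{1+\|e\|/m}.$$
Let $j\to\infty$, and then let $m\to\infty$ through the places with label $\alpha$. We obtain $\chi_S^k(x)\ge1+a(x)$. Since $h_k(x)>1$, the supremum over the admissible $a$ gives $\chi_S^k(x)\ge h_k(x)$. If $k>n$, then $\chi_S^k(x)\ge\chi_S^n(x)\ge h_n(x)=h_k(x)$. Together with (7.1), this proves (7.2) and the final assertion of the theorem.

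*(Proof of (7.3).)* Let $x\in Z$, $a\in\mathcal A_1$ and $a(x)>\|x\|$. If $z\in Z_0$ is close enough to $x$, then $(a,z)$ is a label of kind (ii). At any place $m$ with this label, (5.1) gives
$$\chi_S^1(x)\ge\frac{\theta_m+a(x)-\|z\|}{1+\|z+t_me\|}.$$
Let $m\to\infty$, let $z\to x$, and take the supremum over $a$. Using $h_1(x)>1+\|x\|$, we obtain
$$\chi_S^1(x)\ge\frac{h_1(x)-\|x\|}{1+\|x\|}\ge\frac{h_1(x)}{(1+\|x\|)^2}.$$

*(Proof of (7.4).)* The first inclusion follows from Lemma 2, and the second is trivial. Let $x=(y,-\sigma)$ with $\sigma>0$, and choose $s_t^*\in S(y,t)$ for $t>0$. The convex function $f(y,\cdot)$ tends to $\infty$ as $t\downarrow0$, so $\langle e,s_t^*\rangle\to-\infty$. Hence
$$\langle x-(y,t),s_t^*\rangle=-(\sigma+t)\langle e,s_t^*\rangle\to\infty,$$
and $\chi_S^1(x)=\infty$. ∎

**Corollary 8.** *Let $E$ be infinite-dimensional and $0<\beta_1\le\beta_2\le\cdots\le\infty$. Then there is a proper convex lower semicontinuous $f$ on $E$ such that $\chi_{\partial f}^k(0)=\beta_k$ for all $k\ge1$.*

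**Proof.** Apply Theorem 7 with $Z:=\{0\}$ and $h_k:=\beta_k+\|\cdot\|^2$. ∎

In particular, the choice $\beta_k:=k$ shows that even $\bigcap_k\operatorname{dom}\chi_S^k$ can be larger than $\operatorname{dom}\chi_S$. We next describe all the possible chains (0.1) over an open half-space in finite dimensions. By Theorem 4(b), only the first $n$ terms are at issue.

**Corollary 9.** *Let $2\le\dim E=n<\infty$ and $C_1,\dots,C_n\subset Y$. Then there is a maximal monotone $S$ such that*
$$\operatorname{dom}\chi_S^k=H\cup C_k\qquad(1\le k\le n)$$
*if, and only if, $C_1\supset\cdots\supset C_n$ and each $C_k$ is a convex $F_\sigma$ set, possibly empty. In this case, $S$ can be taken to be a subdifferential with $D(S)=H$.*

**Proof.** ($\Longrightarrow$) The functions $\chi_S^k$ are convex and lower semicontinuous, and increase with $k$.

($\Longleftarrow$) We first check that every convex $F_\sigma$ set $C\subset Y$ is the domain of a nonnegative convex lower semicontinuous function. This is clear if $C=\emptyset$. Otherwise, write $C$ as an increasing union of nonempty compact sets $Q_j$, and put
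$$\varphi(y):=\inf\big\{j\big(1+\max\nolimits_{Q_j}\|\cdot\|\big)\colon\ y\in Q_j\big\}.$$
Then $\varphi$ has domain $C$ and compact sublevel sets, and $\varphi(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. By [7, Corollary 3.47], the convex hull of a proper lower semicontinuous function with this growth on a finite-dimensional space is lower semicontinuous. Its domain is $\operatorname{co}C=C$.

Now choose such a function $g_k$ for each $C_k$. Apply Theorem 7 with $Z:=Y$ and $h_k:=1+\|\cdot\|^2+g_1+\cdots+g_{\min(k,n)}$. ∎

We now show that Theorem 4(a) is sharp for every $C$ that is not affine.

**Theorem 10.** *Let $\dim E<\infty$. Let $C\subset E$ be a nonempty closed convex set that is not an affine subspace, and let its lineality space $L$ have dimension $d$. Then $d+1$ is the least positive integer $k$ such that*
$$\operatorname{dom}\chi_S^k=\operatorname{dom}\chi_S\quad\text{for all maximal monotone }S\text{ with }\overline{D(S)}=C.$$
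*The same is true if $S$ is restricted to subdifferentials.*

**Proof.** In view of Theorem 4(a), it suffices to suppose that $d\ge1$ and to find a subdifferential for which $d$ atoms are not enough. After a translation, $0$ is a relative boundary point of $C$. So there exist $e^*\in E^*$ and $e\in C$ such that $e^*\ge0$ on $C$ and $\langle e,e^*\rangle=1$. Then $e^*$ vanishes on $L$, and $L+[0,1]e\subset C$. Choose a linear projection $P$ of $E$ onto $E_0:=L\oplus\mathbb Re$ such that $e^*\circ P=e^*$.

Apply Theorem 7 in $E_0$, with $Y:=L$, $Z:=\{0\}$, $h_k:=1+\|\cdot\|^2$ for $k\le d$, and $h_k:=\infty$ for $k>d$. Let $f$ be the resulting function. Let $S$ be the subdifferential of the function equal to $f\circ P$ on $C$ and to $\infty$ off $C$. Since $f$ is continuous at $e=Pe\in C$, the sum and chain rules give
$$Ss=P^*\partial f(Ps)+N_C(s),$$
where $N_C$ is the normal cone multifunction. Thus $D(S)=\{s\in C\colon\langle s,e^*\rangle>0\}$, which is dense in $C$.

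Since $0\in C$, we have $\langle -s,w^*\rangle\le0$ for all $w^*\in N_C(s)$. So (7.1) gives $\chi_S^d(0)\le\|P\|$. On the other hand, each $(s,s^*)\in G(\partial f)$ with $s\in L+(0,1]e$ yields the element $(s,P^*s^*)$ of $G(S)$, and $\langle s,P^*s^*\rangle=\langle s,s^*\rangle$. The final assertion of Theorem 7 therefore gives $\chi_S^{d+1}(0)=\infty$. ∎

## A sharp estimate for subdifferentials

In this section, we fix $\beta>1$ and put $M:=1+(\beta-1)\exp\beta$. Thus $\beta=\log M-\log\log M+o(1)$ as $M\to\infty$. Define $\Omega\colon\mathbb R\to\mathbb R$ by
$$\Omega(\rho):=\begin{cases}M\rho&\text{if }\rho\le1/(M-1);\\ 1+\rho+\log\big((M-1)\rho\big)&\text{otherwise.}\end{cases}$$
This function is concave, Lipschitz and continuously differentiable, and
$$\Omega(\rho)\le M\rho\quad\text{and}\quad\rho\,\Omega'(\rho)\le1+|\rho|\qquad(\rho\in\mathbb R). \tag{10.1}$$
At $\rho_1:=1/(\beta-1)$, we have $\Omega(\rho_1)=\beta(1+\rho_1)$ and $\Omega'(\rho_1)=\beta$. So, by concavity,
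$$\Omega(\rho)\le\beta(1+\rho),\qquad\text{with equality at }\rho=\rho_1. \tag{10.2}$$

**Lemma 11.** *Let $f$ be proper, convex and lower semicontinuous on $E$, $\chi_{\partial f}^1(0)\le1$ and $\operatorname{dist}(0,\partial f(0))\le M$. Then*
$$s\in E\quad\Longrightarrow\quad f(0)-f(s)\le\Omega(\|s\|).$$

**Proof.** We may suppose that $f(0)=0$, so that $f\ge-M\|\cdot\|$. Suppose that the conclusion fails at $s_0$. Put
$$g(s):=2\delta\|s\|+M\big(\|s\|-\|s_0\|\big)^+\qquad\text{and}\qquad F:=f+\Omega(\|\cdot\|)+g,$$
where $\delta>0$ is so small that $F(s_0)<0$. The function $F$ is lower semicontinuous and bounded below. By Ekeland's variational principle, [4], there is a point $s$ with $F(s)<0$ that minimizes $F+\delta\|\cdot-s\|$.

Let $\rho:=\|s\|$. Since $F(s)<0$ and $f(s)\ge-M\rho$, we must have $\rho>1/(M-1)$. Hence $\Omega'(\rho)=1+1/\rho$. As $\Omega$ lies below its tangent at $\rho$, the point $s$ also minimizes the convex function
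$$f+(1+1/\rho)\|\cdot\|+g+\delta\|\cdot-s\|.$$
The last three terms are continuous, and every $w^*\in\partial g(s)$ satisfies $\langle s,w^*\rangle\ge g(s)\ge2\delta\rho$. So the sum rule yields $s^*\in\partial f(s)$ with
$$\langle -s,s^*\rangle\ge(1+\rho)+2\delta\rho-\delta\rho>1+\|s\|.$$
This contradicts $\chi_{\partial f}^1(0)\le1$. ∎

**Theorem 12.** *Let $\beta>1$ and $M=1+(\beta-1)\exp\beta$.*

*(a) If $f$ is proper, convex and lower semicontinuous on $E$, $\chi_{\partial f}^1(0)\le1$ and $\operatorname{dist}(0,\partial f(0))\le M$, then $\chi_{\partial f}(0)\le\beta$.*

*(b) If $\dim E\ge2$, then there is a Lipschitz convex $f$ on $E$ that satisfies these hypotheses, and for which $\chi_{\partial f}^2(0)=\chi_{\partial f}(0)=\beta$.*

**Proof.** (a) Let $\mu=\sum_i\lambda_i\delta_{(s_i,s_i^*)}\in\mathcal{CO}(\partial f)$. From the subgradient inequality, convexity, Lemma 11 and (10.2),
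$$-r(\mu)\le f(0)-\textstyle\sum_i\lambda_if(s_i)\le f(0)-f(p(\mu))\le\beta\big(1+\|p(\mu)\|\big).$$

(b) Choose $e\in E$ and $e^*,v^*\in E^*$, all of norm one, with $\langle e,e^*\rangle=1$ and $\langle e,v^*\rangle=0$. Choose $v\in E$ with $\langle v,e^*\rangle=0$ and $\langle v,v^*\rangle=1$. Writing $t:=\langle s,e^*\rangle$ and $y:=\langle s,v^*\rangle$, define
$$f(s):=\max\big\{-\Omega(t),\ |y|-2Mt\big\}.$$
Then $f(0)=0$ and $f\ge-Me^*$, so $-Me^*\in\partial f(0)$.

The derivative of the first term at $s$ in the direction $-s$ is $t\,\Omega'(t)$, which is at most $1+\|s\|$ by (10.1). That of the second term is $2Mt-|y|$. If the second term attains the maximum at $s$, then $2Mt-|y|\le\Omega(t)\le Mt$. It follows that $Mt\le|y|$, and so $2Mt-|y|\le|y|\le\|s\|$. Thus $f'(s;-s)\le1+\|s\|$ for all $s$, which gives $\chi_{\partial f}^1(0)\le1$.

Finally, put $R:=2M\rho_1-\Omega(\rho_1)>0$ and $s_\pm:=\pm Rv+\rho_1e$. The linear functional $s_\pm^*:=\pm v^*-2Me^*$ is a minorant of $f$, and both take the value $-\Omega(\rho_1)$ at $s_\pm$. So $s_\pm^*\in\partial f(s_\pm)$. Two equal masses at $(s_\pm,s_\pm^*)$ give
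$$\chi_{\partial f}^2(0)\ge\Omega(\rho_1)/(1+\rho_1)=\beta,$$
and (a) gives the reverse inequality. ∎

## The $\gamma$–condition

The big convexification also enters the proof of the sum theorem in [9], through the inequality
$$2r(\mu_1+\mu_2)+2\gamma\|p(\mu_2-\mu_1)\|+\|p(\mu_1)\|^2+\|q(\mu_1+\mu_2)\|^2\ge0. \tag{12.1}$$
We show that, under maximality, nothing is lost here by using point masses. The penalization by a multiple of the norm is in the spirit of [11]. Our argument uses the sum theorem, so it does not shorten the proof of that theorem.

**Theorem 13.** *Let $E$ be reflexive, $S_1$ and $S_2$ be maximal monotone, and $\gamma\ge0$. If (12.1) holds for all point masses $\mu_1\in\mathcal{CO}(S_1)$ and $\mu_2\in\mathcal{CO}(S_2)$, then it holds on all of $\mathcal{CO}(S_1)\times\mathcal{CO}(S_2)$.*

**Proof.** Give $E\times E$ the norm $(\|s_1\|^2+\|s_2-s_1\|^2)^{1/2}$. The product $S_1\times S_2$ is maximal monotone, as follows from [9, Lemma 6]. By the sum theorem, [9, Theorem 26], so is its sum with the everywhere defined subdifferential of $(s_1,s_2)\mapsto\gamma\|s_2-s_1\|$. By [9, Theorem 14], adding the duality map of $E\times E$ produces a surjective multifunction. We take a zero of it.

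Let $J$ be the duality map of $E$. We obtain $(s_i,s_i^*)\in G(S_i)$, $j_1\in Js_1$, $j_2\in J(s_2-s_1)$ and $u^*\in\gamma\,\partial\|\cdot\|(s_2-s_1)$ such that
$$s_1^*+s_2^*=-j_1\qquad\text{and}\qquad s_2^*=-u^*-j_2.$$
For the corresponding point masses, the left side of (12.1) equals $-2\|s_2-s_1\|^2$. Hence $s_1=s_2=:z$, $j_2=0$ and $\|s_2^*\|\le\gamma$.

Now let $\mu_i\in\mathcal{CO}(S_i)$. By monotonicity, $r(\mu_i)\ge\langle z,q(\mu_i)\rangle+\langle p(\mu_i)-z,s_i^*\rangle$. Adding these two inequalities,
$$\begin{aligned}
r(\mu_1+\mu_2)&\ge\langle z,q(\mu_1+\mu_2)\rangle-\langle p(\mu_1),j_1\rangle+\|z\|^2+\langle p(\mu_2-\mu_1),s_2^*\rangle\\
&\ge-\tfrac12\|q(\mu_1+\mu_2)\|^2-\tfrac12\|p(\mu_1)\|^2-\gamma\|p(\mu_2-\mu_1)\|.
\end{aligned}$$
This is (12.1). ∎

**Remark 14.** Theorem 7 prescribes the domain of $\chi_S^1$ within $Z$, and its value at the origin if $0\in Z$. Elsewhere on $Z$, it determines $\chi_S^1$ only up to the factor in (7.3). We do not know exactly which functions can occur at this first level when the higher ones are given. We also do not know the analogue of Theorem 10 for a prescribed closed convex set in an infinite-dimensional space.

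## References

[1] J. M. Borwein and L. Yao, *Some results on the convexity of the closure of the domain of a maximally monotone operator*, arXiv:1205.4482 (2012).

[2] R. I. Boţ, *Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator*, arXiv:2609.13906 (2026).

[3] M. Coodey and S. Simons, *The convex function determined by a multifunction*, Bull. Austral. Math. Soc. **54** (1996), 87–97.

[4] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[5] S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ. **20** (1988), 59–65.

[6] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, second edition, Lecture Notes in Mathematics **1364**, Springer–Verlag (1993).

[7] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer–Verlag (1998).

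[8] S. Simons, *Minimax and Monotonicity*, Lecture Notes in Mathematics **1693**, Springer–Verlag (1998).

[9] S. Simons, *Techniques for maximal monotonicity*.

[10] S. Simons and C. Zălinescu, *Fenchel duality, Fitzpatrick functions and maximal monotonicity*, J. Nonlinear Convex Anal. **6** (2005), 1–22.

[11] A. Verona and M. E. Verona, *Regular maximal monotone operators*, Set-Valued Anal. **6** (1998), 303–312.

[12] W. Yang, *Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification*, arXiv:2609.10487 (2026).
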